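# THE CRITICAL SAMPLING EXPONENT IN MULTIVARIATE CONCAVE REGRESSION WITH BOUNDED SLOPES

Claude

*Autonomous unpublished manuscript*

> A concave function on the $d$-dimensional cube is estimated by least squares under a correct bound on its Lipschitz constant. The errors are conditionally sub-Gaussian, and the observation points may be chosen adaptively. We show that the number of points at which the fit is too large by a fixed amount stays bounded as $n\to\infty$, so every dense design gives consistency from above. For $d\ge2$ we find the critical exponent for two-sided consistency, $\gamma_d=1-4/\max(d+3,2d-1)$. The estimator is uniformly strongly consistent if the number of observations in each subcube grows faster than $n^{\gamma_d}\log^4n$. No smaller exponent suffices for all designs, even with nonrandom points and normal errors.

*Key words and phrases.* Concave regression, convex regression, adaptive design, consistency, least squares.

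**1. Introduction and summary.** Production, revenue and utility functions of several variables are often taken to be concave. The data used to estimate them may be spread very unevenly, with most observations in a region of special interest and only a few elsewhere. Least squares may then give up accuracy in the lightly sampled region in order to fit noise in the heavily sampled one. We determine how light the sampling can be before this happens.

Hanson and Pledger [5] proved that least squares concave regression on an interval is strongly consistent when each subinterval receives a positive fraction of the observations. In their last section they argued that denseness of the design is not enough. They also noticed that their argument produces only estimates that are too small, because a concave curve can be bent downward on one side but not upward. When slopes are bounded, this asymmetry turns out to be present in every dimension, and the two kinds of error obey very different bounds.

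Let $T=[0,1]^d$. Let $\mathcal C$ be the class of concave functions on $T$ with Euclidean Lipschitz constant at most $L$.

(A1) The regression function $m$ belongs to $\mathcal C$.

(A2) For some filtration $\{\mathcal F_k\}$, the point $t_k\in T$ is $\mathcal F_{k-1}$-measurable and the observation $Y_k=m(t_k)+Z_k$ is $\mathcal F_k$-measurable.

(A3) $E[e^{\lambda Z_k}\mid\mathcal F_{k-1}]\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$ and all $k$.

These assumptions are in force except in the examples of Section 7. Let $m_n$ minimize $\sum_{k\le n}[Y_k-f(t_k)]^2$ over $f\in\mathcal C$. Put $N_n(I)=\#\{k\le n:t_k\in I\}$ and
$$K_n^{\pm}(\varepsilon)=\#\{k\le n:\ \pm[m_n(t_k)-m(t_k)]>\varepsilon\}.$$
For $0<\varepsilon\le\sigma$ let $\rho(\varepsilon)$ equal $1$ if $d\le3$, $\log^2(e\sigma/\varepsilon)$ if $d=4$, and $(\sigma/\varepsilon)^{d/2-2}$ if $d\ge5$.

**THEOREM 1.** *Let $d\ge1$, $0<\varepsilon\le\min(\sigma,L)$ and $x\ge0$. With probability at least $1-e^{-x}$,*
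$$\sup_nK_n^+(\varepsilon)\le C_d\,(\sigma/\varepsilon)^2\big[(L/\varepsilon)^{d/2}\rho(\varepsilon)+x\big].\tag{1.1}$$
*Consequently $\limsup\max_T(m_n-m)\le0$ a.s. on the event that $\{t_k\}$ is dense in $T$.*

Our main results are the next two. For $d\ge2$ define
$$\gamma_d=\frac{d-1}{d+3}\quad(d\le4),\qquad\gamma_d=\frac{2d-5}{2d-1}\quad(d\ge4).$$

**THEOREM 2.** *Let $d\ge2$ and $\varepsilon>0$. There is a constant $C=C(d,L,\sigma,\varepsilon)$ such that, for $n\ge2$,*
$$P\{K_n^-(\varepsilon)>Cn^{\gamma_d}\log^4n\}\le Cn^{-2}.\tag{1.2}$$
*Consequently $\max_T|m_n-m|\to0$ a.s. on the event that*
$$N_n(I)/(n^{\gamma_d}\log^4n)\to\infty\quad\text{for every subcube }I\text{ of }T.\tag{1.3}$$

**THEOREM 3.** *Let $d\ge2$ and $0<\gamma<\gamma_d$. Let $m=0$ and let the errors be independent $N(0,\sigma^2)$. There is a nonrandom design with $\liminf N_n(I)/n^\gamma>0$ for every subcube $I$, for which*
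$$P\{\liminf\ \min_T(m_n-m)\le-L/16\}=1.$$

Multivariate consistency was proved by Seijo and Sen [11] and by Lim and Glynn [9] for designs with a limiting distribution. Risk bounds under a Lipschitz constraint are given in [1] and [7]; see also [13]. For arbitrary designs, the best sufficient condition known to us comes from the usual entropy bound on the total squared error [12]. Up to a logarithm at $d=4$, that bound is $n^{d/(d+4)}$ for $d\le4$ and $n^{1-2/d}$ for $d\ge4$. Its exponent cannot be lowered (see [7] for $d\ge5$), but it is not the exponent that governs consistency:

| $d$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| exponent of the total squared error | 1/3 | 3/7 | 1/2 | 3/5 | 2/3 |
| critical exponent $\gamma_d$ | 1/5 | 1/3 | 3/7 | 5/9 | 7/11 |

For linear regression with adaptive designs, the corresponding threshold is logarithmic (Lai and Wei [8]).

The truncation used for Theorem 1 comes from Lemma 6 of [5]. Local perturbations of least squares fits are also used in [14], to obtain sup-norm rates. The main new device here is the perturbation of Section 4. It splits the supporting planes of $m_n$ according to whether they pass above or below a point lying between the graphs of $m_n$ and $m$. Its entropy at small amplitudes is only that of a thin layer around a hypersurface.

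Section 2 records basic properties of the estimators. Sections 3, 4 and 5 prove the three theorems, and Section 6 gives two corollaries. Section 7 shows that the slope bound cannot be dropped.

**2. The estimators.** A minimizer exists by the Arzelà–Ascoli theorem, and its values at $t_1,\dots,t_n$ are unique. Our exceptional events do not depend on which minimizer is chosen.

For fixed $n$ write $\langle f,g\rangle=\sum_{k\le n}f(t_k)g(t_k)$, $\|f\|^2=\langle f,f\rangle$ and $\langle Z,f\rangle=\sum_{k\le n}Z_kf(t_k)$. Put $h=m_n-m$, which is $2L$-Lipschitz. The class $\mathcal C$ is convex and is closed under minima and under addition of constants. Differentiating the sum of squares gives
$$\langle Z-h,\varphi\rangle\le0\quad\text{whenever }m_n+\omega\varphi\in\mathcal C\text{ for some }\omega>0.\tag{2.1}$$
Taking $\varphi=\pm1$, and then $\varphi=\min(m_n,m+c)-m_n$ with $c\ge0$, we get
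$$\langle h,1\rangle=\langle Z,1\rangle,\qquad\|(h-c)_+\|^2\le\langle Z,(h-c)_+\rangle.\tag{2.2}$$

The *$\eta$-entropy* of a class of functions is the logarithm of the least number of sets of sup-norm diameter at most $\eta$ that cover it. We use Bronshtein's theorem ([2]; see also [4]): the concave $L$-Lipschitz functions on a fixed $j$-dimensional cube that are bounded by a fixed multiple of $L$ have $\eta$-entropy at most $C(L/\eta)^{j/2}$ for $\eta\le L$. The constants $C$ and $c$ may change from line to line.

**3. Proof of Theorem 1.** The first lemma is used in all three proofs. It is a chaining bound with a quadratic offset, of the kind found in [10] and [12]. We keep track of the number of points at which the function is active.

**LEMMA 1.** *Let $0<\theta\le1$, $0<\delta\le\sigma$, $A\ge1$ and $x\ge0$. Let $\mathcal U$ be a nonrandom class of bounded Borel functions whose $\eta$-entropy is at most $A(\delta/\eta)^{d/2}$ for $\theta\delta^2/2\sigma\le\eta\le\delta$. Let $\Gamma:\mathbb R\to\mathbb R$ be 1-Lipschitz. Let $\nu_n(u)$ count the $k\le n$ for which $u(t_k)$ is within $3\delta$ of $\{\Gamma\ne0\}$. With probability at least $1-e^{-x}$, for all $n$ and all $u\in\mathcal U$,*
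$$\langle Z,\Gamma(u)\rangle\le\theta\|\Gamma(u)\|^2+4\theta\delta^2\nu_n(u)+C_{d,\theta}\,\sigma^2[A\rho(\delta)+x].$$

PROOF. Fix a bounded Borel function $\psi$, a Borel set $E$, and $\lambda,y>0$. By the maximal inequality for nonnegative supermartingales, each of
$$\langle Z,\psi\rangle\le\tfrac12\lambda\sigma^2\|\psi\|^2+y/\lambda,\tag{3.1}$$
$$\textstyle\sum_{k\le n}|Z_k|1_E(t_k)\le2\sigma N_n(E)+\sigma y\tag{3.2}$$
holds for all $n$ with probability at least $1-e^{-y}$. For (3.2), note that $E[e^{|Z_k|/\sigma-2}\mid\mathcal F_{k-1}]\le2e^{-3/2}<1$.

Put $\delta_j=2^{-j}\delta$, and let $J\ge0$ be least with $\delta_J\le\theta\delta^2/\sigma$. For $j\le J$ choose a $\delta_j$-net of $\mathcal U$ with at most $\exp(A2^{jd/2})$ members. Let $u_j$ be a member within $\delta_j$ of $u$. Set
$$y_j=2A2^{jd/2}+x+j+2,\qquad W=\sum_{j=1}^J2^{-j}y_j^{1/2},\qquad w_j=2^{-j}y_j^{1/2}/W.$$
Write $\nu=\nu_n(u)$ and split $\Gamma(u)$ into three parts.

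First, $\|\Gamma(u_0)\|^2\le2\|\Gamma(u)\|^2+2\delta^2\nu$. So (3.1) with $\lambda=\theta/\sigma^2$ and $y=y_0$ gives
$$\langle Z,\Gamma(u_0)\rangle\le\theta\|\Gamma(u)\|^2+\theta\delta^2\nu+\sigma^2y_0/\theta.$$

Second, for $1\le j\le J$ the function $\psi_j=\Gamma(u_j)-\Gamma(u_{j-1})$ satisfies $\|\psi_j\|^2\le9\delta_j^2\nu$. Using (3.1) with $\lambda=2\theta4^jw_j/9\sigma^2$ and $y=y_j$, we get
$$\textstyle\sum_{j=1}^J\langle Z,\psi_j\rangle\le\theta\delta^2\nu+9\sigma^2W^2/2\theta.$$

Third, $\Gamma(u)-\Gamma(u_J)$ is bounded by $\delta_J$. It vanishes off the set $E$ on which $u_0$ is within $2\delta$ of $\{\Gamma\ne0\}$, and $N_n(E)\le\nu$. By (3.2) with $y=y_0$, its contribution is at most $2\theta\delta^2\nu+\sigma^2y_0$.

Summed over all members and consecutive pairs of members of the nets, the failure probabilities total less than $e^{-x}$. Finally $2^J\le2\sigma/\theta\delta$, so $y_0+W^2\le C_{d,\theta}[A\rho(\delta)+x]$. ∎

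PROOF OF THEOREM 1. Suppose first that $h\ge\varepsilon$ on all of $T$. Then $n\varepsilon\le\langle Z,1\rangle$ by (2.2). Apply (3.1) with $\psi=1$, $\lambda=\varepsilon/\sigma^2$ and $y=x+1$. Outside an event of probability $e^{-x-1}$, every such $n$ is at most $2\sigma^2(x+1)/\varepsilon^2$, which is within the bound (1.1).

For any other $n$ with $K_n^+(\varepsilon)>0$, the function $h$ takes the value $\varepsilon$. Hence it lies in
$$\mathcal U=\{f-m:\ f\in\mathcal C,\ |f-m|\le3L\sqrt d\}.$$
For each $b=2^{-i}\varepsilon$, $i\ge0$, apply Lemma 1 to $\mathcal U$ with
$$\Gamma(y)=(y-3b/4)_+,\qquad\delta=b/16,\qquad\theta=2^{-d-4},\qquad A=C_d(L/b)^{d/2},$$
and with $x+i+2$ in place of $x$. The total exceptional probability, including the event above, is less than $e^{-x}$.

We have $\nu_n(h)\le K_n^+(b/2)$ and $\|\Gamma(h)\|^2\ge(b/4)^2K_n^+(b)$. So (2.2) gives
$$K_n^+(b)\le\theta K_n^+(b/2)+C_d(\sigma/b)^2\big[(L/b)^{d/2}\rho(b)+x+i+2\big].$$
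Halving $b$ multiplies $b^{-2-d/2}\rho(b)$ by at most $2^{d+2}=1/4\theta$. Since $K_n^+\le n$, we may iterate indefinitely, and the resulting series gives (1.1).

For the last assertion, partition $T$ into finitely many cubes of diameter at most $\varepsilon/2L$. If $h>2\varepsilon$ somewhere in such a cube $I$, then $h>\varepsilon$ throughout $I$, so $N_n(I)\le K_n^+(\varepsilon)$. For a dense design this is a.s. impossible for large $n$. Let $\varepsilon\downarrow0$ along a sequence. ∎

**4. Proof of Theorem 2.** In this section $d\ge2$, and constants may depend on $d,L,\sigma,\varepsilon$. Put
$$\kappa=\varepsilon/4,\qquad r_0=\kappa/4L,\qquad R=\sigma+2L\sqrt d,\qquad R_1=R+2L\sqrt d.$$
Fix a point of $T$, take it as the origin, and subtract a constant so that $m(0)=0$. The fits that are too small at this point form the class
$$\mathcal C_0=\{f\in\mathcal C:\ |f-m|\le R,\ f(0)\le-2\kappa\}.$$

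For $f\in\mathcal C_0$ let $\mathcal A$ be the set of affine functions $\ell(t)=a+p\cdot t$ with $|p|\le L$, $a\le R_1$ and $\ell\ge f$ on $T$. This set is compact and convex, and it contains a supporting function of $f$ at every point of $T$. Its intercepts $a$ fill the interval $[f(0),R_1]$. For a closed interval $I$ that meets this one, let
$$f_I=\min\{\ell\in\mathcal A:\ell(0)\in I\},$$
which belongs to $\mathcal C$. Define
$$G=f_{[-\kappa,R_1]},\qquad B=f_{[f(0),-\kappa]},\qquad V=f_{\{-\kappa\}}.$$
Then
$$\min(G,B)=f,\qquad\max(G,B)=V,\qquad G-f=V-B.\tag{4.1}$$
Only $V\le\max(G,B)$ needs proof. At a given point take members of $\mathcal A$ attaining $G$ and $B$. Some convex combination of them has intercept $-\kappa$, and this gives the inequality.

Put $h=f-m$ and $U=B-m$, so that $h\le U$. Our perturbation is
$$\varphi_f=\min\{V-B,\ (-U)_+\}-\psi,\qquad\psi=h_+^2/U,\tag{4.2}$$
with $\psi=0$ where $h\le0$. At each point at most one of the two terms of $\varphi_f$ is nonzero.

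**LEMMA 2.** *For $f\in\mathcal C_0$ we have $|\varphi_f|\le R$, and $\varphi_f(t)\ge\kappa/2$ for $|t|\le r_0$. If $f=m_n$, then*
$$\|\varphi_f\|^2\le-\langle Z,\varphi_f\rangle.$$

PROOF. If $\varphi_f>0$, then $B<V$, so $f=B$ and $\varphi_f\le-U=-h$. If $\varphi_f<0$, then $-\varphi_f=h^2/U\le h$. Hence $|\varphi_f|\le|h|\le R$ and $\varphi_f^2\le-h\varphi_f$. The functions $V-B$ and $-U$ are $2L$-Lipschitz and are at least $\kappa$ at the origin. This gives the lower bound.

For $\lambda>0$ let $\varphi^\lambda=\min\{G-f,\ -h+\lambda(B-f)\}$. With $\omega=1/(1+\lambda)$,
$$f+\omega\varphi^\lambda=\min\{(1-\omega)f+\omega G,\ \ \omega m+(1-\omega)B\}\in\mathcal C.$$
At each point one of $G-f$ and $B-f$ is zero. Checking these two cases and using (4.1), we find that
$$\varphi^\lambda=\varphi_f\ \text{ where }U\le0,\qquad\varphi^\lambda=-[h-\lambda(U-h)]_+\ \text{ where }U>0.$$
Now $2(1+\lambda)^{-3}$ is a probability density on $(0,\infty)$, and for $U>0$ and $h\le U$,
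$$\int_0^\infty[h-\lambda(U-h)]_+\frac{2\,d\lambda}{(1+\lambda)^3}=\frac{h_+^2}{U}.$$
So $\varphi_f$ is an average of the $\varphi^\lambda$. If $f=m_n$, averaging (2.1) gives $-\langle h,\varphi_f\rangle\le-\langle Z,\varphi_f\rangle$. Since $\varphi_f^2\le-h\varphi_f$, the lemma follows. ∎

We next bound the entropy of these perturbations. Let $Q=[-1,1]^{d-1}$ and $M\ge1$. Let $\mathcal L_M$ be the class of concave $M$-Lipschitz functions $F(s,v)$ on $\mathbb R\times Q$ with $|F(0,0)|\le M$. Let $\mathcal S_M$ consist of the differences $\zeta_1-\zeta_2$ of convex functions on $Q$ that are $M$-Lipschitz and bounded by $M$. For $0<\eta\le\Delta\le M$ put
$$H(\Delta,\eta)=\Delta^{1/2}\eta^{-d/2}\log(2M/\eta).$$
In Lemmas 3 and 4 the constants depend only on $d$ and $M$. In entropy bounds it is enough to achieve accuracy $C\eta$, since $\eta$ can then be replaced by $\eta/C$.

**LEMMA 3.** *For fixed $\zeta\in\mathcal S_M$, the restrictions of $\mathcal L_M$ to the layer $\{|s-\zeta(v)|\le M\Delta\}$ have $\eta$-entropy at most $CH(\Delta,\eta)$.*

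PROOF. We first flatten the layer, by a device familiar for differences of convex functions [6]. Each $F\in\mathcal L_M$ is an infimum of affine functions whose slope $\alpha$ in $s$ satisfies $|\alpha|\le M$. For such $\alpha$, the function $\alpha\zeta-M(\zeta_1+\zeta_2)$ is concave. Hence
$$F(s+\zeta(v),v)-M[\zeta_1(v)+\zeta_2(v)]$$
belongs to $\mathcal L_C$. After enlarging $M$ we may therefore assume $\zeta=0$.

The rest adapts Dudley's approximation argument [3]. Put $g(y)=F(\Delta^{1/2}y_1,y_2,\dots,y_d)$ for $|y_1|\le M\Delta^{1/2}$. Choose supergradients $p(y)$ with first coordinate bounded by $M\Delta^{1/2}$ and the others bounded by $M$. The points $y-p(y)$ lie in a box with one side $C\Delta^{1/2}$ and all other sides $C$. Cut this box into $N\le C\Delta^{1/2}\eta^{-d/2}$ pieces of diameter at most $\eta^{1/2}$.

If $y-p$ and $y'-p'$ lie in the same piece, then
$$0\le g(y')+p'\cdot(y-y')-g(y)\le(p'-p)\cdot(y-y')\le\tfrac12|(y-p)-(y'-p')|^2\le\eta/2.$$
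So $g$ is within $\eta/2$ of a minimum of $N$ affine functions with bounded coefficients. Rounding the coefficients to multiples of $\eta$ leaves at most $(C/\eta)^{(d+1)N}$ possibilities. ∎

Call a pair $P_1,P_2\in\mathcal L_M$ *transversal* if $P_1-s/M$ is nondecreasing in $s$ and $P_2+s/M$ is nonincreasing in $s$.

**LEMMA 4.** *The triples $(P_1,P_2,F)$, with $(P_1,P_2)$ transversal and $F\in\mathcal L_M$, can be divided into at most $e^{CH(\Delta,\eta)}$ classes. Each class has an associated set $E\subset\mathbb R\times Q$ such that:*

(i) *at each point of $E$, each of $P_1,P_2,F$ varies by at most $\eta$ over the class;*

(ii) *at each point outside $E$, either $P_1-P_2>M\Delta$ throughout the class or $P_1-P_2<-M\Delta$ throughout the class.*

PROOF. The difference $P_1-P_2$ increases in $s$ at rate at least $2/M$. It therefore vanishes exactly on a graph $s=\zeta(v)$, where $\zeta$ is bounded by $C$ and is $C$-Lipschitz. The function
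$$\mu(v)=P_1(\zeta(v),v)=\max_s\min\{P_1(s,v),P_2(s,v)\}$$
is concave, bounded by $C$, and $C$-Lipschitz.

Write $P_1$ as the infimum of its supporting functions $\alpha s+l(v)$, where $l$ is affine and $\alpha\ge1/M$. Since $P_1(s,v)\ge\mu(v)$ exactly when $s\ge\zeta(v)$, we have $\zeta=\sup\,(\mu-l)/\alpha$. Thus
$$\zeta-M\mu=\sup\,[(1/\alpha-M)\mu-l/\alpha]$$
is convex. It follows that $\zeta=(\zeta-M\mu)-(-M\mu)$ lies in $\mathcal S_C$.

By Bronshtein's theorem in dimension $d-1$, the class $\mathcal S_C$ has a $\Delta$-net whose size has logarithm at most $C\Delta^{-(d-1)/2}\le CH(\Delta,\eta)$. Classify the triples first by a member $\zeta^0$ of this net within $\Delta$ of $\zeta$. The set $E=\{|s-\zeta^0(v)|\le(1+M^2)\Delta\}$ then satisfies (ii). Three applications of Lemma 3, with a larger $M$, give (i). ∎

Write $[y]_b=\max\{-b,\min(y,b)\}$.

**LEMMA 5.** *For $0<\eta\le b\le R$, the class $\{[\varphi_f]_b:f\in\mathcal C_0\}$ has $\eta$-entropy at most*
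$$Cb^{1/2}\eta^{-d/2}\log^2(2R/\eta).$$

PROOF. On the half-plane $h\le U$, the function $\psi$ is 2-Lipschitz in $h$ and 1-Lipschitz in $U$. If $b>\kappa/2$, the lemma therefore follows from Bronshtein's theorem applied to $f$, $B$ and $V$.

Suppose $b\le\kappa/2$. By Lemma 2, $[\varphi_f]_b=b$ on $|t|\le r_0$. The rest of $T$ is covered by $2d$ sectors, and it suffices to treat the sector where $t_1=\max_i|t_i|$. (In this proof subscripts on $t$ denote coordinates.) There put
$$s=1/t_1\in[1,\sqrt d/r_0],\qquad v=(t_2,\dots,t_d)/t_1\in Q.$$
For $\ell(t)=a+p\cdot t$ we have
$$s\,\ell(t)=as+p_1+(p_2,\dots,p_d)\cdot v.\tag{4.3}$$
Thus *the intercept of $\ell$ becomes its slope in $s$*.

Let $f_I^\sharp$ be the minimum of the right side of (4.3) over the functions $\ell$ that define $f_I$. It is defined on all of $\mathbb R\times Q$, equals $sf_I$ on the sector, and has its slopes in $s$ in $I$. In particular this defines $f^\sharp$, $B^\sharp$ and $V^\sharp$. Define $m^\sharp$ in the same way from the supporting functions of $m$ with gradient at most $L$. Their intercepts lie in $[0,2L\sqrt d]$. Fix $M=M(d,L,\sigma,\varepsilon)$ sufficiently large, with $M\ge\max(\sqrt d/r_0,\,2R_1,\,2/\kappa)$.

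*The terms $(-U)_+$ and $\psi$.* The pair
$$P_1=m^\sharp+\kappa s/2,\qquad P_2=B^\sharp+\kappa s/2$$
is transversal, and $P_1-P_2=-sU$ on the sector. Note that $|U|\le R_1$. For $\Delta=b,2b,4b,\dots$, up to the first value exceeding $R_1$, apply Lemma 4 with $F=f^\sharp$ and accuracy $\eta_\Delta=\eta(\Delta/b)^{1/2}\le\Delta$. Since $d\ge2$,
$$H(\Delta,\eta_\Delta)\le(\Delta/b)^{1/2-d/4}H(b,\eta)\le H(b,\eta).$$

Let $f$ and $f'$ fall in the same class for every $\Delta$, and fix a point of the sector. The case $\Delta=b$ shows that
$$|U-U'|\le\eta,\quad\text{or else }U,U'\text{ are both above }b\text{ or both below }-b.\tag{4.4}$$
So $[(-U)_+]_b$ and $[(-U')_+]_b$ differ by at most $\eta$.

To compare $\psi$ and $\psi'$, assume $U\le U'$ and let $\Delta$ be the least listed value with $|U|\le\Delta$. The point lies in the corresponding set $E$, so $|U-U'|$ and $|h-h'|$ are at most $\eta_\Delta$. There are three cases.

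- If $\Delta=b$, then $|\psi-\psi'|\le3\eta$.
- If $U<-b$, then $U'<0$ by (4.4), and $\psi=\psi'=0$.
- If $U>b$, then $U'\ge U>\Delta/2$. On the convex set $\{h\le U,\ U\ge\Delta/2\}$, the function $\psi^{1/2}=h_+U^{-1/2}$ is $(2/\Delta)^{1/2}$-Lipschitz in each variable. Hence $|\psi^{1/2}-\psi'^{1/2}|\le3\eta b^{-1/2}$.

The map $y\mapsto\min(y^2,b)$ is $2b^{1/2}$-Lipschitz. So in all cases $|[\psi]_b-[\psi']_b|\le6\eta$.

*The term $V-B$.* For $\tau=\eta,2\eta,4\eta,\dots$ with $-\kappa-\tau\ge f(0)$, put $I_\tau=[-\kappa-2\tau,-\kappa-\tau]$. There are at most $C\log(2R/\eta)$ such $\tau$, and we first classify $f$ by their number.

Raising an affine function by at most $\eta$ shows that $V-\eta\le f_{[-\kappa-\eta,-\kappa]}\le V$. Hence $V-B$ is within $\eta$ of $\max\{0,\max_\tau(V-f_{I_\tau})\}$.

Regard
$$V^\sharp+(\kappa+\tau/2)s\qquad\text{and}\qquad f_{I_\tau}^\sharp+(\kappa+\tau/2)s$$
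as functions of $(\tau s,v)$. In the first variable the former has slope $1/2$, and the latter has slopes in $[-3/2,-1/2]$. So they form a transversal pair, with $M$ independent of $\tau$. Their difference on the sector is $s(V-f_{I_\tau})$. Lemma 4 with $\Delta=b$ therefore determines $[V-f_{I_\tau}]_b$ to within $2\eta$. Doing this for every $\tau$ determines $[V-B]_b$ to within $C\eta$.

We have used Lemma 4 at most $C\log(2R/\eta)$ times, each time with at most $e^{CH(b,\eta)}$ classes. Since
$$[\varphi_f]_b=\min\{[V-B]_b,\ [(-U)_+]_b\}-[\psi]_b,$$
the lemma follows. ∎

PROOF OF THEOREM 2. Put $D=\max(d+3,2d-1)$ and $\beta_n=n^{-2/D}$. For $b$ of the order of $\beta_n$, the definitions of $\rho$ and $\gamma_d$ give
$$nb^2\le Cn^{\gamma_d},\qquad b^{-(d-1)/2}\rho(b)\le Cn^{\gamma_d}\log^2n.\tag{4.5}$$
Let $b_i=2^{-i}R$, and let $J$ be least with $2^{-J}\le\beta_n$. For $\varphi=\varphi_f$,
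$$\varphi=[\varphi]_{b_J}+\sum_{i<J}\big([\varphi]_{b_i}-[\varphi]_{b_i/2}\big).\tag{4.6}$$

Assumption (A3) remains true with $R$ in place of $\sigma$, and we use Lemma 1 in that form. For $i\le J$ apply it to $\{[\varphi_f]_{b_i}:f\in\mathcal C_0\}$ with $\theta=1/4$, $\delta=b_i/12$ and $x=3\log n$. Take $\Gamma(y)=[y]_{b_i/2}-y$ for $i<J$, and $\Gamma(y)=-y$ for $i=J$. By Lemma 5 we may take $A=Cb_i^{-(d-1)/2}\log^2n$.

At each point the terms of (4.6) have a common sign, so their squared norms sum to at most $\|\varphi\|^2$. For $i<J$, a point contributes to the count $\nu_n$ only if $b_i\le4|\varphi|$, and
$$\sum_{i:\,b_i\le4|\varphi|}(b_i/12)^2\le\varphi^2/4.$$
For $i=J$ we use $\nu_n\le n$. Sum over $i$ and use (4.5). With probability at least $1-Cn^{-2}$,
$$-\langle Z,\varphi_f\rangle\le\tfrac12\|\varphi_f\|^2+Cn^{\gamma_d}\log^4n\qquad\text{for all }f\in\mathcal C_0.$$
On this event, Lemma 2 shows that $m_n\in\mathcal C_0$ implies
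$$(\kappa/2)^2N_n(\{|t|\le r_0\})\le\|\varphi_{m_n}\|^2\le Cn^{\gamma_d}\log^4n.\tag{4.7}$$

Now cover $T$ by finitely many balls of radius $r_0$ with centers in $T$, and use each center in turn as the origin. Except with probability $2e^{-n/2}$ we have $|\langle Z,1\rangle|\le n\sigma$, and then $|m_n-m|\le R$ by (2.2). If a ball contains a point where $m_n-m<-\varepsilon$, then $m_n-m\le-2\kappa$ at its center, so (4.7) applies to that ball. Summing over the balls proves (1.2).

By the Borel–Cantelli lemma, a.s. $K_n^-(\varepsilon)\le Cn^{\gamma_d}\log^4n$ for all large $n$. Under (1.3), the partition argument at the end of Section 3 gives $\liminf\min_T(m_n-m)\ge0$. Theorem 1 supplies the other half. ∎

**5. Proof of Theorem 3.** We put most observations in a thin curved layer. There a concave function can fit more noise if it falls steeply across the layer. Take the center of $T$ as origin, write $t=(z,v)$ with $v\in\mathbb R^{d-1}$, and put $\zeta=z+|v|^2$. Fix $0<\alpha<\gamma_d-\gamma$.

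*A block of observations.* For small $b>0$ put $S=b^{-\alpha}$ and $\Delta=b/S$. Define $r$ and $q$ by
$$r^2=\Delta,\quad q=\lfloor(\sigma/22b)^2\rfloor\quad(d\le4);\qquad r^2=22b\Delta/\sigma,\quad q=1\quad(d\ge5).$$
In both cases $r^2\le\Delta$ and $\sigma Sr^2q^{-1/2}\ge22b^2$.

The sites $x_1,\dots,x_J$ are the points with
$$v\in r\mathbb Z^{d-1},\quad|v|\le1/4,\qquad\zeta\in r\Delta^{1/2}\mathbb Z,\quad0\le\zeta\le\Delta.$$
They lie in $T'=[-1/4,1/4]^d$, and $J\asymp\Delta^{1/2}r^{-d}$. A block consists of $q$ observations at each site. Its size is $\bar n=Jq\asymp S^{(d-1)/2}b^{-D/2}$. With $\beta=\bar n^{-2/D}$ we obtain, as $b\to0$,
$$\Delta=o(\beta),\qquad\bar nb^2\asymp\bar n^{\gamma_d}S^{2(d-1)/D},\qquad S\asymp\bar n^{\alpha'}\ \text{ for some }0<\alpha'<\alpha.\tag{5.1}$$
Let
$$\mathcal G(f)=\sum_{\text{block}}[2Z_kf(t_k)-f(t_k)^2]$$
be the amount by which $f$ reduces the sum of squares on the block, compared with the zero function. The functional $\mathcal G$ is concave.

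*Small fits gain little.* Let $\mathcal U=\{f\in\mathcal C:|f|\le L/16\}$. Its members extend to concave $L$-Lipschitz functions on $\mathbb R^d$. The sites lie in the layer $|z+|v|^2|\le\beta$, on which Lemma 3 bounds the entropy of $\mathcal U$. Apply Lemma 1 to the block, with $\Gamma(y)=y$, $\theta=1/2$, $\delta=\beta$ and $x=\log\bar n$. By (4.5), with probability tending to one,
$$\sup_{f\in\mathcal U}\mathcal G(f)\le C\bar n^{\gamma_d}\log^3\bar n.\tag{5.2}$$

*A steep fit gains more.* Let $g_0=-\zeta-\zeta^2/\Delta$, and let $\ell_j$ be its tangent plane at $x_j$. These planes have gradient at most $4$. For $i\ne j$,
$$\ell_j(x_i)-g_0(x_i)=(\zeta_i-\zeta_j)^2/\Delta+(1+2\zeta_j/\Delta)|v_i-v_j|^2\ge r^2.$$
Let $W_j$ be the sum of the block's errors at $x_j$, and let $\xi_j$ be its sign. The function
$$g=S\min_j(\ell_j+\xi_jr^2/2)$$
is concave and $4S$-Lipschitz. It satisfies $g(x_j)=S[g_0(x_j)+\xi_jr^2/2]$, and so $|g(x_j)|\le3b$. Hence
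$$\mathcal G(g)\ge Sr^2\sum_j|W_j|+2S\sum_jW_jg_0(x_j)-9\bar nb^2.$$
With probability tending to one, $\sum|W_j|\ge\sigma Jq^{1/2}/2$, and then the first term is at least $11\bar nb^2$. The second term has mean zero and standard deviation at most $4\sigma b\bar n^{1/2}=o(\bar nb^2)$. Thus $\mathcal G(g)\ge\bar nb^2$ with probability tending to one. By (5.1) and (5.2), again with probability tending to one,
$$\mathcal G(g)-\sup_{f\in\mathcal U}\mathcal G(f)\ge\bar n^{\gamma_d}.\tag{5.3}$$

*No small fit is optimal.* Suppose the sample consists of the block and at most $C\bar n^\gamma$ other points, placed anywhere. Let $f\in\mathcal U$. Concavity and $|f|\le L/16$ imply that the supergradients of $f$ on $T'$ have norm at most $L/2$. So the infimum $f'$ of the supporting planes at points of $T'$ is $L/2$-Lipschitz and agrees with $f$ on $T'$.

With $\omega=L/8S$, the function $\tilde f=(1-\omega)f'+\omega g$ belongs to $\mathcal C$ and is bounded by a constant. By (5.3) and the concavity of $\mathcal G$,
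$$\mathcal G(\tilde f)-\mathcal G(f)\ge\omega\bar n^{\gamma_d}\ge c\bar n^{\gamma_d-\alpha}.$$
At the other points, replacing $f$ by $\tilde f$ raises the sum of squares by at most $C\sum(1+|Z_k|)=O_P(\bar n^\gamma)$, uniformly in $f$. Since $\gamma<\gamma_d-\alpha$, the probability that any minimizer lies in $\mathcal U$ tends to zero as $b\to0$. The convergence is uniform in the positions of the other points.

*The design.* At the times $\lfloor j^{1/\gamma}\rfloor$, $j\ge1$, use the terms of a fixed sequence that is uniformly distributed in $T$. This gives $\liminf N_n(I)/n^\gamma>0$ for every subcube.

Fill the remaining times with successive blocks, and let $n_i$ be the time at which block $i$ ends. Choose the block sizes to grow so fast that $\bar n_1+\dots+\bar n_{i-1}\le\bar n_i^\gamma$ and that the probability just considered is at most $2^{-i}$ at time $n_i$.

Almost surely $\max_T|m_{n_i}|>L/16$ for all large $i$. By Theorem 1, $\max_Tm_{n_i}\le L/16$ for all large $i$. Hence $\min_Tm_{n_i}<-L/16$ for all large $i$. ∎

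For this design $K_{n_i}^-(L/32)\ge cn_i^\gamma$ for all large $i$. So the exponent in (1.2) cannot be lowered either.

**6. Derivatives and predictions.**

**COROLLARY 1.** *Let $d\ge2$. Almost surely on the event (1.3), at every interior point $t$ where $m$ is differentiable, any supergradients of $m_n$ at $t$ converge to $\nabla m(t)$.*

PROOF. The supergradients are bounded by $L$. By Theorem 2, each of their limit points is a supergradient of $m$ at $t$. ∎

The next result needs no condition on the design. It applies, for example, when $t_{n+1}$ is chosen to maximize $m_n$.

**COROLLARY 2.** *For $d\ge1$, $\limsup[m_n(t_{n+1})-m(t_{n+1})]\le0$ a.s.*

PROOF. Use the partition at the end of Section 3. If $t_{n+1}\in I$ and $m_n(t_{n+1})>m(t_{n+1})+2\varepsilon$, then $N_n(I)\le\sup_jK_j^+(\varepsilon)<\infty$. Each such occurrence increases $N_n(I)$, so each cube accounts for only finitely many. ∎

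**7. Concluding remarks.** The bounds (1.1) and (1.2) hold on any compact convex subset of the cube, since a concave $L$-Lipschitz function on such a set extends to the cube. Their proofs are also unchanged if $\mathcal C$ is replaced by the infima of affine functions with gradients in a fixed compact convex subset of $\{|p|\le L\}$. This covers concave functions that are nondecreasing in each variable.

Some bound on the slopes is needed. In the two examples below, $m=0$, the $Y_k$ are independent fair signs, and $m_n$ is the fit over *all* concave functions.

*Theorem 1 fails without the bound, even for $d=1$.* Hanson and Pledger did not propose a dense design for which their estimator is too large. Such a design exists, and we construct it in stages.

At stage $i$, first add the $i$th term of a sequence dense in $(0,1)$. Let $M$ be the number of points so far. Put $q=4(4M+1)$, choose $J$ with $(1-4^{-q})^J\le2^{-i}$, and set $N=M+2qJ$. Take $0<a_1<\dots<a_J<1/i$ such that all earlier points lie in $(a_J,1-a_J)$ and the ratios $a_{j-1}/a_j$ are very small. For $j=1,\dots,J$ in turn, observe $q$ times at $a_j$ and $q$ times at $1-a_j$.

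With probability at least $1-2^{-i}$, some $j$ yields only $+1$'s. Let $n$ be the time at which that group ends. The fitted values lie in $[-\sqrt N,1]$, because $\|m_n\|\le\sqrt n$ and truncation at $1$ preserves concavity. Consider the concave function
$$g(t)=\min\{1,\ m_n(t)+(1+\sqrt N)\min(t,1-t)/a_j\}.$$
It equals $1$ at the design points in $[a_j,1-a_j]$. If the ratios are small enough in terms of $N$, its sum of squares at the remaining points exceeds that of $m_n$ by at most $1$. The minimizing property of $m_n$ gives
$$q[1-m_n(a_j)]^2+q[1-m_n(1-a_j)]^2\le4M+1.$$
By concavity, $m_n\ge1/2$ on $[a_j,1-a_j]$. Thus, a.s., $\limsup m_n(t)\ge1/2$ for every $t\in(0,1)$.

*Without the bound, positive frequencies do not suffice on a disc.* Let the odd-numbered points be distinct points of the unit circle, and let the even-numbered points be uniformly distributed in the open disc. The fitted value at a point of the circle can be lowered without changing the others, so $m_n(t_k)\le Y_k$ there. Hence about $n/4$ fitted values are at most $-1$, while their total is $\sum Y_k=o(n)$. It follows that $\liminf\max m_n\ge1/3$ a.s. Since $m_n(t)\le2m_n(t/2)-m_n(0)$, the fit does not converge uniformly to $0$ even on $|t|\le1/2$.

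Theorems 2 and 3 identify the critical power of $n$ for $d\ge2$. They do not determine which logarithmic factor, if any, is needed at that power. We also do not know the critical exponent for $d\ge2$ when (A3) is replaced by the second moment condition of [5].
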